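# The Cost of Learning by Topologically Sorted Enumeration from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapur and Bilardi showed that every topologically sorted recursive enumeration of a family of languages yields a responsive, consistent and conservative learner. Here, the best such enumeration is compared with the best such learner. It is shown that, if $n$ pairwise incomparable languages can be learned with $d$ guesses, then a suitable enumeration learns them with $O(\sqrt{dn}\log^2 n)$ guesses, and that $\Omega(\sqrt{dn})$ guesses may be needed. Thus, the exponent of $n$ is $1/2$ for every fixed $d\ge2$. The same bounds hold, for $d\ge 5$, if the enumeration is replaced by an arbitrary set-driven learner obeying the three constraints. For general finite families, the worst-case cost of enumeration is determined, up to the same logarithmic factor, in terms of the inclusions among the languages.

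## 1 Introduction

Gold (1967) introduced identification in the limit together with the simplest method for achieving it: list the hypotheses once and for all, and always guess the first one that fits the data. When only positive examples are available, the list cannot be arbitrary, because a language is never refuted by examples from one of its subsets. Building on Angluin (1980), Kapur & Bilardi (1989) studied *responsive, consistent and conservative* (RCC) learners, which must avoid this kind of overgeneralization. They showed that such a learner is obtained from any *topologically sorted* enumeration, one in which each language precedes its proper supersets.

A family usually has many topological sortings. All of them lead to convergence, but with very different numbers of guesses. We ask how good the best sorting is. Suppose that a family of $n$ languages has an RCC learner that never makes more than $d$ guesses. This learner may revise its preferences among the languages after every example. If the preferences must be fixed in advance, as in a markedness hierarchy, can anything better than $n$ guesses be guaranteed?

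The answer is a square root. Let $w(L)$ be the number of languages of the family included in $L$, counting $L$ itself, and let $W=\sum_L w(L)^2$. We show that some topological sorting makes at most
$$36\sqrt{dW}\,\lceil\log_2 2n\rceil^2$$
guesses. For pairwise incomparable languages $W=n$, and if $w$ is bounded then $W=O(n)$. Together with the trivial bound $n$, this is optimal up to a factor $O(\log^2 n)$ for all $3\le d\le n\le W$. We do not know whether the logarithmic factor is needed.

To our knowledge, this comparison has not been made before. With complete data, majority voting needs only about $\log_2 n$ mind changes (Barzdin & Freivalds, 1972), but it does not follow a fixed list. For positive data, the mind changes of general learners were studied by Lange & Zeugmann (1993) and Luo & Schulte (2006), and the learning power of set-driven learners by Lange & Zeugmann (1996). Topological sortings of finite families have recently been used to save memory (Flammarion et al., 2026; Kleinberg et al., 2026). Fixed orders on hypotheses have been studied for sample compression (Darnstädt et al., 2013). The closest result we know concerns labeled data, where Zhang (2026, Section 25) bounds a related number of conservative changes by a function of the Littlestone dimension alone.

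In Section 3, we view the version spaces of a family as convex sets (cf. Hanneke, 2024), and show that a learner with $d$ guesses forces a Radon number of at most $2d+1$. Spaces of bounded Radon number are known to have *weak $\varepsilon$-nets*, small sets that meet every convex set of density $\varepsilon$ (Alon et al., 2002; Holmsen & Lee, 2021; see Keller & Smorodinsky, 2026, for separable spaces). These nets have size $O(\varepsilon^{-a})$, with $a$ growing with the Radon number. Listing such a net first would give $O(n^{1-1/(a+1)})$ guesses for incomparable languages, with an exponent tending to 1 as $d$ grows. In Section 4, we construct nets whose size is linear in $1/\varepsilon$, at the price of a factor of about $\sqrt{dW}$, and iterate them to obtain the sorting.

In Section 5, we give the matching lower bounds. In Section 6, we show that set-driven RCC learners do no better in the worst case. In Section 7, we remove the logarithms for incomparable languages when $d=2$, and consider infinite families.

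## 2 Background

A *language* is a non-empty recursive set of strings. Except at the end of Section 7, $F$ is a finite family of distinct languages. It is an *antichain* if none of its languages includes another. A *presentation* of $L$ is an infinite sequence whose set of entries is $L$. A language $L\in F$ is a *least upper bound* (l.u.b.) of $S$ if it is minimal, under inclusion, among the languages of $F$ that include $S$.

An *RCC algorithm* reads a presentation of a language of $F$. After each string it guesses a language of $F$ that contains all the strings read so far, and it keeps a guess until a string outside that guess appears. It is a *learner* if it always converges to the language presented. For finite $F$, this happens if and only if every guess is an l.u.b. of the data. Indeed, a guess that is not an l.u.b. is never abandoned on some presentation of a smaller language, whereas a wrong l.u.b. is eventually refuted and never returns.

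The *enumeration learner* of a list of the languages always guesses the first language that includes the data. Our starting point is the following result.

**Theorem 1.** (Kapur & Bilardi (1989), Proposition 7 and its proof) The enumeration learner of a topologically sorted recursive enumeration of an indexed family is an RCC learner for that family.

**Definition 1.** The *cost* of a learner is the largest number of different guesses it makes on a presentation. We write $d(F)$ for the least cost of an RCC learner for $F$, and $e(F)$ for the least cost of the enumeration learner of a topological sorting of $F$. We let
$$w(L)=|\{K\in F:K\subseteq L\}|,\qquad W(F)=\sum_{L\in F}w(L)^2 .$$

Clearly $d(F)\le e(F)\le|F|$. A finite sequence of strings from a language extends to a presentation, so the cost also bounds the number of guesses on such a sequence.

The *version space* of a set $S$ of strings is $V(S)=\{L\in F:S\subseteq L\}$. The *hull* of a non-empty $Q\subseteq F$ is $H(Q)=V(\bigcap_{L\in Q}L)$, and we put $H(\emptyset)=\emptyset$. The hull of $Q$ includes $Q$, grows with $Q$, and lies within every version space that includes $Q$. For non-empty $Q$, we fix a finite set $S_Q$ with $V(S_Q)=H(Q)$, by choosing one string of $\bigcap_{L\in Q}L$ to exclude each language outside $H(Q)$.

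A collection of sets *shatters* $I$ if every subset of $I$ is the intersection of $I$ with a member of the collection. We use the lemma of Sauer (1972): a collection of subsets of an $m$-element set that shatters no set of $D+1$ elements has at most $\sum_{i\le D}\binom mi\le(m+1)^D$ members.

In Sections 3 and 4, we fix $F$ and write $n=|F|$, $d=d(F)$, $W=W(F)$, and $\lambda=\lceil\log_2 2n\rceil$.

## 3 Version Spaces of Quickly Learnable Families

We first extract from an optimal learner the only property of it that we shall need.

**Definition 2.** A set $R\subseteq F$ is *independent* if $H(Q)\cap H(R-Q)=\emptyset$ for every $Q\subseteq R$. (The *Radon number* is one more than the largest size of an independent set.)

The next proof runs two copies of the learner on complementary data. Its first half shows that a certain complex has no homology in high dimensions. Its second half is the classical chain argument for the Borsuk–Ulam theorem (cf. Walker, 1983). Homological bounds on Radon numbers, under different hypotheses, appear in Paták (2019).

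**Proposition 1.** An independent set has at most $2d$ members.

**Proof.** Suppose that $R=\{L_1,\dots,L_r\}$ is independent and $r\ge2d+1$. Write $\bar Q=R-Q$. Let $\Gamma$ be the simplicial complex whose vertices are the non-empty proper subsets of $R$, and in which a set $\tau$ of vertices is a face when
$$\bigcap_{Q\in\tau}H(Q)\ne\emptyset\quad\text{and}\quad\bigcap_{Q\in\tau}H(\bar Q)\ne\emptyset .$$
The map $T:Q\mapsto\bar Q$ carries faces to faces. By independence, no face contains both $Q$ and $\bar Q$, so $T$ fixes no non-empty face. Independence also gives $H(Q)\ne F$, and hence $S_Q\neq\emptyset$, for each vertex $Q$.

An *$i$-chain* is a sum modulo 2 of faces with $i+1$ vertices. The boundary $\partial$ of a face is the sum of the faces obtained by deleting one vertex. (The boundary of a vertex is the empty face.) A *cycle* is a chain with boundary $0$.

*Step 1. For $i\ge2d-1$, every $i$-cycle of $\Gamma$ is a boundary.*

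Let $\pi=(Q_1,\dots,Q_j)$ be a non-empty sequence of vertices that form a face. Give the strings of $S_{Q_1},\dots,S_{Q_j}$ to one copy of a learner of cost $d$, and those of $S_{\bar Q_1},\dots,S_{\bar Q_j}$ to another, each set being listed in a fixed order. Both inputs lie within languages of $F$. Let $L$ and $L'$ be the final guesses, and put
$$\sigma(\pi)=\{Q: L\in H(Q)\text{ and }L'\in H(\bar Q)\}.$$
This is a face, and by consistency it contains $Q_1,\dots,Q_j$. For the empty sequence put $\sigma(\pi)=\emptyset$.

We define *plays* inductively. The empty sequence is a play, and a play $\pi$ may be extended by any vertex $Q\notin\sigma(\pi)$ that forms a face with the vertices of $\pi$. The first vertex of a play makes each copy guess, and every further vertex forces a new guess from at least one copy. Hence, a play has length at most $2d-1$.

Let $\pi$ be a play of length $j$ with vertex set $\tau$, and let $Y$ be a set of vertices disjoint from $\tau$. Put
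$$\Gamma(\pi,Y)=\{\rho\subseteq Y:\rho\cup\tau\in\Gamma\}.$$
We show by induction on $|Y|$, for all plays at once, that every $i$-cycle $z$ of $\Gamma(\pi,Y)$ with $i\ge2d-1-j$ is a boundary in $\Gamma(\pi,Y)$. Notice that $i\ge0$.

If all vertices of $\Gamma(\pi,Y)$ belong to $\sigma(\pi)$, then $\Gamma(\pi,Y)$ is a full simplex, possibly without vertices, and the claim holds. Otherwise, let $Q\notin\sigma(\pi)$ be one of its vertices. Then $\pi$ followed by $Q$ is a play $\pi'$. Write $z=Q*a+b$, where $Q*a$ is obtained by adding $Q$ to each face of $a$, and neither $a$ nor $b$ involves $Q$. From $\partial z=0$ we get $\partial a=0$, so $a$ is an $(i-1)$-cycle of $\Gamma(\pi',Y-\{Q\})$. By induction, $a=\partial a'$ in that complex. Then
$$z+\partial(Q*a')=b+a'$$
is an $i$-cycle of $\Gamma(\pi,Y-\{Q\})$, and is a boundary by induction. Therefore $z$ is a boundary. Step 1 is the case where $\pi$ is empty and $Y$ contains all the vertices.

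*Step 2. Let $N=1+T$. There are $i$-chains $a_i$, for all $i\ge0$, such that $a_0$ is a single vertex and $\partial a_i=Na_{i-1}$ for $i\ge1$.*

For $0\le i\le r-2$, divide $R$ into the $i+2$ blocks
$$\{L_1\},\ \dots,\ \{L_{i+1}\},\ \{L_{i+2},\dots,L_r\}.$$
An ordering of the blocks has $i+1$ non-empty proper initial unions. These are nested, and so they form a face. Let $a_i$ be the sum of these faces over the orderings in which $\{L_{i+1}\}$ precedes $\{L_{i+2},\dots,L_r\}$. Thus $a_0$ is the vertex $\{L_1\}$. Since $T$ reverses orderings, $Na_i$ is the sum over all orderings.

Let $i\ge1$. Deleting a vertex from the face of an ordering merges two adjacent blocks. In $\partial a_i$, the resulting term cancels with the term obtained by first interchanging the two blocks, unless they are $\{L_{i+1}\}$ and $\{L_{i+2},\dots,L_r\}$. The surviving terms give each ordering of $\{L_1\},\dots,\{L_i\},\{L_{i+1},\dots,L_r\}$ exactly once. Hence $\partial a_i=Na_{i-1}$.

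We continue inductively for $i\ge r-2\ge2d-1$. Since $N$ commutes with $\partial$ and $N^2=0$, we have $\partial Na_i=N^2a_{i-1}=0$. By Step 1, there is a chain $a_{i+1}$ with $\partial a_{i+1}=Na_i$.

*Step 3. The contradiction.*

We show by downward induction that, for each $i\ge0$, there are chains $b,b'$ with $a_i+\partial b=Nb'$. For large $i$ we have $a_i=0$, and we take $b=b'=0$. If the equation holds for some $i\ge1$, applying $\partial$ gives $N(a_{i-1}+\partial b')=0$. Thus, $a_{i-1}+\partial b'$ is invariant under $T$. Since $T$ pairs off the non-empty faces, this chain has the form $Nb''$, as required.

For $i=0$, the chain $a_0+\partial b$ has an odd number of vertices, while $Nb'$ has an even number. This is impossible. □

A small sample from a set of languages may well miss a large version space. We next show that the hull of a suitable small sample misses none. The proof adapts the double sampling of Haussler & Welzl (1987).

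**Proposition 2.** Let $A\subseteq F$ be non-empty, let $k$ be a positive integer, and let $m=4d\lambda k$. There is a non-empty $Q\subseteq A$ with $|Q|\le m$ such that $H(Q)$ meets every version space $V$ with $|V\cap A|\ge|A|/k$.

**Proof.** If $m\ge|A|$, take $Q=A$. Otherwise, let $j=2d\lambda$, so that $m=2jk$ and $m+j+1\le2m<2n$. Draw $X_1,\dots,X_{m+j}$ independently and uniformly from $A$. Call a set $J$ of positions *separated* if
$$H(\{X_i:i\in J\})\cap H(\{X_i:i\notin J\})=\emptyset .$$
If the separated sets shattered $2d+1$ positions, the languages in those positions would be distinct and would form an independent set, against Proposition 1. By Sauer's lemma, every outcome therefore has fewer than $(2n)^{2d}\le2^j$ separated sets. All sets of $j$ positions are equally likely to be separated. Hence, the probability that the last $j$ positions form a separated set is less than
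$$2^j\Big/\binom{m+j}{j}\le\frac{2^j}{(2k)^j}=k^{-j}.$$

Suppose that the required $Q$ does not exist. Then, whatever the first $m$ draws, there is a version space $V$ that is disjoint from their hull and has $|V\cap A|\ge|A|/k$. With probability at least $k^{-j}$, the last $j$ draws all fall in $V$. In that case their hull lies within $V$, so their positions form a separated set. This contradicts the bound above. □

## 4 Efficient Topological Sorting

An enumeration learner can make many guesses in a set $U$ only if it begins guessing in $U$ while many languages of $U$ are consistent with the data. We prevent this by placing ahead of $U$ a set, at most half as large, that meets every such version space. Call $U\subseteq F$ *downward closed* if $L\in U$, $K\in F$ and $K\subseteq L$ imply $K\in U$. Let
$$s=\lceil36\lambda\sqrt{dW}\,\rceil .$$

**Proposition 3.** For every $U\subseteq F$ with $|U|\ge s$, there is a downward closed $U'\subseteq F$ with $|U'|\le|U|/2$ that meets every version space containing at least $s$ members of $U$.

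**Proof.** Put
$$u=|U|,\qquad k=\lceil2u/s\rceil\le3u/s,\qquad m=4d\lambda k,\qquad t=3\lambda\sqrt{dW}.$$
For $P\subseteq F$, write $w(P)=\sum_{L\in P}w(L)$. For each $A\subseteq U$ with $|A|=s$, choose $Q$ by Proposition 2 and let $H_A=H(Q)$. Notice that $H_A\subseteq H(A)$. Call $A$ *light* if $w(H_A)\le t$, and *heavy* otherwise.

Take a maximal collection $A_1,\dots,A_l$ of light sets whose pairwise intersections have fewer than $s/k$ members. We have $l<k$, since the union of $k$ such sets would have at least
$$ks-\binom k2\frac sk=\frac{(k+1)s}2>u$$
members. Let $P_1=H_{A_1}\cup\dots\cup H_{A_l}$, so that $w(P_1)\le kt$. If $A$ is light, then by maximality $|A\cap A_i|\ge s/k$ for some $i$. By the choice of $H_{A_i}$, the version space $H(A)$ meets $H_{A_i}$. Thus, $P_1$ meets $H(A)$ for every light $A$.

Form $P_2$ at random, by taking each $L\in F$ independently with probability $\min\{1,\,m\lambda w(L)/t\}$. If $A$ is heavy, $P_2$ misses $H_A$ with probability at most $\exp(-m\lambda)$. Each $H_A$ is the hull of at most $m$ languages, so there are at most $n^m$ different sets $H_A$. The probability that $P_2$ misses $H_A$ for some heavy $A$ is therefore at most
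$$n^m\exp(-m\lambda)<2^{-m}<1/2 .$$
The expectation of $w(P_2)$ is at most $m\lambda W/t$. By Markov's inequality, we can fix $P_2$ so that it meets $H(A)$ for every heavy $A$, and
$$w(P_2)\le2m\lambda W/t=\tfrac83k\lambda\sqrt{dW}.$$

Let $U'$ consist of the languages of $F$ included in some member of $P_1\cup P_2$. It is downward closed, and
$$|U'|\le w(P_1)+w(P_2)\le6k\lambda\sqrt{dW}\le ks/6\le u/2 .$$
A version space that contains $s$ members of $U$ includes some $H(A)$, and hence meets $U'$. □

The set $U'$ need not be a subset of $U$, and it may itself be expensive to search. Repeating the construction yields our main result.

**Theorem 2.** Every family $F$ of $n$ languages satisfies
$$e(F)\le36\sqrt{d(F)\,W(F)}\;\lceil\log_2 2n\rceil^2 .$$

**Proof.** Let $U_0=F$. As long as $|U_i|\ge s$, obtain $U_{i+1}$ from $U_i$ by Proposition 3. The process ends with a set $U_p$ of fewer than $s$ members. If $p\ge1$, then $2\le|U_{p-1}|\le n/2^{p-1}$. So, in all cases, $p+1\le\lambda$.

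Define the *level* of $L$ as the largest $i$ with $L\in U_i$. List the languages by decreasing level, and within a level by increasing $w$, breaking ties arbitrarily. If $K$ is a proper subset of $L$, then $w(K)<w(L)$. Also, the level of $K$ is at least that of $L$, because each $U_i$ is downward closed. The list is therefore topologically sorted.

Consider any presentation, and let $S$ be the data when the enumeration learner first guesses a language of a given level $i<p$. Every member of $U_{i+1}$ precedes this guess in the list, so $V(S)$ misses $U_{i+1}$. Hence $|V(S)\cap U_i|\le s-1$. All guesses of level $i$ belong to $V(S)\cap U_i$, and so there are at most $s-1$ of them. There are also at most $s-1$ guesses of level $p$. The total is at most $\lambda(s-1)\le36\lambda^2\sqrt{dW}$. □

## 5 Families That Resist Enumeration

It is convenient to describe a family by saying which languages contain each string. Let $I$ be a finite set of indices, and $\mathcal C$ a collection of non-empty subsets of $I$ that covers $I$. We code each $C\in\mathcal C$ by a string, also denoted $C$, and let $L_i=\{C\in\mathcal C:i\in C\}$. Then $L_i\subseteq L_j$ if and only if every $C$ containing $i$ contains $j$. The indices consistent with the strings $C_1,\dots,C_t$ are those in $C_1\cap\dots\cap C_t$.

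**Proposition 4.** For every prime $q$, there is an antichain $F$ of $q^2$ languages with $d(F)\le2$ and $e(F)\ge q$.

**Proof.** Let $I$ be the plane over the integers modulo $q$. For a point $p=(a,b)$, let $\ell(p)$ be the line of slope $a$ through $p$. Different points receive different lines. Let $\mathcal C$ consist of the sets $C$ such that $p\in C\subseteq\ell(p)$ for some $p$. All singletons are in $\mathcal C$, so the family is an antichain.

On the first string $C$, the learner chooses $p$ with $p\in C\subseteq\ell(p)$ and guesses $L_p$. A string $C'$ that refutes this guess satisfies $p'\in C'\subseteq\ell(p')$ for some $p'\ne p$. Two lines share at most one point, so only one language remains.

Given any enumeration, let $L_p$ be its last language. Present $\ell(p)$, and then repeatedly present the previous set with the index of the current guess removed, until $\{p\}$ is reached. All these strings belong to $L_p$, and all $q$ points of $\ell(p)$ are guessed. □

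The next example shows why inclusions must enter the bound of Theorem 2.

**Proposition 5.** For every $g\ge2$, there is a family $F$ of $2g$ languages with $W(F)\le4g^2$, $d(F)\le3$, and $e(F)\ge g$.

**Proof.** Let $I$ be the disjoint union of $B_1$, $B_2$ and $\{c_1,c_2\}$, where $|B_1|=|B_2|=g-1$. For $i=1,2$, put in $\mathcal C$ the sets $Y\cup\{c_1,c_2\}$ with $Y\subseteq B_i$, the sets $\{b,c_i\}$ with $b\in B_i$, and $\{c_i\}$. The only proper inclusions are $L_b\subset L_{c_i}$ for $b\in B_i$. Hence $W(F)=2(g-1)+2g^2\le4g^2$.

If the first string is $Y\cup\{c_1,c_2\}$, the learner chooses $i$ with $Y\subseteq B_i$ and guesses $L_{c_{3-i}}$, which is an l.u.b. Any string that refutes this guess leaves at most two languages, and so does any other first string. By guessing an l.u.b. whenever a new guess is needed, the learner makes at most three guesses.

In a topological sorting, let $c_i$ be the earlier of $c_1$ and $c_2$. All of $B_i$ precedes both. Present $B_i\cup\{c_1,c_2\}$, and remove the guessed members of $B_i$ one at a time. This forces $g$ guesses. □

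To treat larger values of $d$, we combine copies. If $F$ is given by $I$ and $\mathcal C$, let $kF$ be the family whose indices form $k$ disjoint copies of $I$. Its strings are the non-empty unions $C_1\cup\dots\cup C_k$, where each $C_j$ is empty or belongs to the $j$th copy of $\mathcal C$. There are no inclusions between copies, and those within a copy are unchanged. Thus $W(kF)=kW(F)$.

**Proposition 6.** $d(kF)\le k\,d(F)$ and $e(kF)\ge k\,e(F)$.

**Proof.** To learn $kF$, take the first copy that still contains a consistent index, and follow an optimal learner for $F$ on the restrictions of the strings to that copy. This is an RCC algorithm whose guesses are least upper bounds, and it makes at most $d(F)$ guesses in each copy.

A topological sorting of $kF$ induces one of each copy. For each copy, choose a finite sequence of strings from one of its languages that forces $e(F)$ guesses under the induced sorting. Place a pointer at the first string of each sequence. Repeatedly present the union of the strings pointed to, and then advance the pointer of the copy containing the current guess. A pointer that has left its sequence points to the empty set, and we stop when all pointers have left.

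The strings presented all belong to a language of the copy whose pointer leaves last. Whenever a pointer advances, the current guess is the guess of that copy's enumeration learner on the prefix ending at the pointer. Every prefix occurs in this way, so at least $k\,e(F)$ different guesses are made. □

Propositions 4, 5 and 6 show that Theorem 2 is nearly optimal throughout the range of its parameters.

**Theorem 3.** (1) For all integers $2\le d\le n$, there is an antichain $F$ with $|F|\le n$, $d(F)\le d$, and $e(F)\ge\frac14\sqrt{dn}$.

(2) For all integers $3\le d\le n\le W$, there is a family $F$ with $|F|\le n$, $W(F)\le W$, $d(F)\le d$, and $e(F)\ge\frac17\min\{n,\sqrt{dW}\}$.

**Proof.** Let $D$ be the combination of $d$ copies of a one-language family. It is an antichain of $d$ languages, with $d(D)\le d$ and $e(D)\ge d$.

(1) Let $k=\lfloor d/2\rfloor\ge d/3$. If $n<4k$, then $d\ge\sqrt{dn/2}$, and $D$ suffices. Otherwise, Bertrand's postulate gives a prime $q$ with $\frac12\sqrt{n/k}\le q\le\sqrt{n/k}$. The combination of $k$ copies of the family of Proposition 4 has $e\ge kq\ge\sqrt{dn/12}$.

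(2) Let $k=\lfloor d/3\rfloor\ge d/5$, $\mu=\min\{n,\sqrt{dW}\}$, and $x=\min\{n/(2k),\sqrt{W/(4k)}\}$. Then $kx\ge\mu/(2\sqrt5)$. If $x<2$, then $\mu<4\sqrt5\,k<3d$, and $D$ suffices. Otherwise, let $g=\lfloor x\rfloor\ge2x/3$. The combination of $k$ copies of the family of Proposition 5 has $e\ge kg\ge\mu/(3\sqrt5)\ge\mu/7$. □

## 6 Relation between Enumeration and Set-Driven Learning

A learner is *set-driven* if its guess depends only on the set of strings read. Enumeration learners are set-driven, so Theorem 2 also bounds the cost of making an RCC learner independent of the order of its input. We now show that the additional freedom of set-driven learners does not improve the worst case. The argument is the one by which Arrow (1959) obtains an ordering from choices on pairs and triples.

**Proposition 7.** Let $F$ be given by $I$ and $\mathcal C$, where $\mathcal C$ contains every non-empty set of at most three indices. Then every set-driven RCC learner for $F$ is an enumeration learner.

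**Proof.** Let $M(S)$ be the guess on the set $S$. By conservativeness, $S\subseteq S'\subseteq M(S)$ implies $M(S')=M(S)$. Taking for $S'$ the set of all strings common to the languages of $V(S)$, we see that the guess is a function $c(V)$ of the version space. The same implication shows that, for version spaces $V'\subseteq V$ of non-empty data, $c(V)\in V'$ implies $c(V')=c(V)$.

Every pair and every triple of languages is such a version space. For distinct $K$ and $L$, write $K\prec L$ if $c(\{K,L\})=K$. By the preceding implication, $c(V)\prec L$ for every other $L\in V$. Applied to triples, this shows that $\prec$ has no cycle of length three. Thus $\prec$ is a linear order, and $c(V)$ is the first member of $V$. □

**Theorem 4.** For all integers $5\le d\le n$, there is an antichain $F'$ with $|F'|\le n$ and $d(F')\le d$, for which every set-driven RCC learner has cost at least $\frac14\sqrt{(d-3)n}$.

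**Proof.** Take the antichain $F$ constructed in Theorem 3(1) for $d-3$ and $n$. Obtain $F'$ by adding to $\mathcal C$ all non-empty sets of at most three indices. A learner for $F'$ can follow an optimal learner for $F$ until an added string appears, after which at most three languages remain. Hence $d(F')\le d$. Every order of the indices is topologically sorted for both families, and the old strings are still available, so $e(F')\ge e(F)$. Proposition 7 completes the proof. □

## 7 Enumeration of Special Families

For antichains learnable with two guesses, Proposition 4 is optimal up to a constant factor.

**Proposition 8.** If $F$ is an antichain of $n$ languages and $d(F)\le2$, then $e(F)<2\sqrt{2n}$.

**Proof.** Let $K_x$ be the first guess of an optimal learner on the string $x$. If $y\notin K_x$, then $|V(\{x,y\})|\le1$, since a second guess is final. Consequently, a version space that omits $K_x$ shares at most one member with $V(\{x\})$.

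Let $t=\lceil\sqrt{2n}\,\rceil\ge2$, and start with $P=\emptyset$. As long as some non-empty $S$ has $|V(S)|\ge t$ and $V(S)\cap P=\emptyset$, choose $x\in S$ and add $K_x$ to $P$. By the observation above, $K_x\in V(S)$, and each version space chosen later shares at most one member with $V(S)$. If there were $t$ steps, the chosen version spaces would cover at least $t(t+1)/2>n$ languages. Hence $|P|\le t-1$.

List $P$ first. When the learner first guesses outside $P$, at most $t-1$ languages remain. The cost is at most $2(t-1)<2\sqrt{2n}$. □

Finally, Theorem 2 applies to infinite families whose initial segments are quickly learnable.

**Proposition 9.** Let $L_1,L_2,\dots$ be a topologically sorted enumeration without repetitions. Suppose that $w(L_i)\le h$ for all $i$, and that every initial segment has an RCC learner of cost at most $d$. Then the family has a topologically sorted enumeration whose learner makes $O(h\sqrt{dn}\log^2 2n)$ guesses on every presentation of $L_n$. This enumeration is recursive if emptiness of Boolean combinations of the $L_i$ is decidable.

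**Proof.** Let $F_j=\{L_1,\dots,L_{2^j}\}$, and choose an optimal topological sorting of each $F_j$. List $F_0$, then $F_1-F_0$, then $F_2-F_1$, and so on, ordering $F_j-F_{j-1}$ as in the sorting of $F_j$. Each $F_j$ is downward closed, so the list is topologically sorted.

A guess in $F_j-F_{j-1}$ is made only when no member of $F_{j-1}$ includes the data. It then agrees with the guess of the chosen enumeration learner for $F_j$, so there are at most $e(F_j)$ such guesses. On a presentation of $L_n$, only values $j\le\lceil\log_2n\rceil$ occur. Since $W(F_j)\le h^22^j$, summing the bounds of Theorem 2 gives the claim.

Under the decidability assumption, one can compute which patterns of membership in the languages of $F_j$ are realized by strings. An optimal sorting of $F_j$ can then be found by exhaustive search. □
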